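# Teaching reversible dependency languages with the fewest sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion learn reversible lexical dependency grammars from positive examples. We ask how many examples a speaker has to give, and which ones. For a reduced reversible grammar with productions $P$, non-terminals $N$, and only non-terminals as dependents, the answer is exactly $r=|P|-|N|+1$. No learner that has characteristic samples for the whole class can do with fewer. A single sample minimizes the number of sentences, their total length and their maximal length. We compute it in polynomial time, as trees with shared subtrees. If the learner has already heard some sentences, we determine how many are still needed, and show that the corresponding decision problem is NP-complete. If the parser may lose $k\ge 2$ sentences and the grammar has a coordination, then $r+\Theta(k\log(2+r/k))$ sentences are necessary and sufficient.

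## 1. A teaching paradigm

In the communication process of Besombes and Marion (2002), Jean builds a dependency tree and utters it as a string. Marie recovers the tree with a parser, and then updates her grammar. If Jean's grammar is reversible and he eventually utters every sentence, Marie identifies it.

We look at this process from Jean's side. He knows the grammar and may choose what to say. *What is the shortest lesson that he can give?* Section 3 determines it. Jean need not even plan it: he only has to say, each time, the first sentence that Marie cannot yet produce, in order of size and then of the dictionary.

The process suggests two further questions. First, Marie may have heard other sentences before the lesson starts. The optimum is still given by an exact formula, but it becomes hard to compute (Section 4).

Second, her parser may fail on $k$ sentences, and Jean does not know which. For some grammars he must then say almost $k+1$ times as much. With a coordination, such as $S\to S\ \mathit{and}\ S$, a coordinated sentence works as a parity check on its conjuncts. For fixed $k$, the extra cost is then only logarithmic in the number of sentences of the lesson (Section 5).

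## 2. Reversible LDG and lessons

A *symbol* $f$ consists of a word and its numbers of left and right dependents. A dependency tree is then a term $f(t_1,\dots,t_d)$, and its size $|t|$ is its number of words. A *context* $C$ is a tree with a hole in place of one subtree, and $C[t]$ is the result of filling it with $t$.

A lexical dependency grammar (LDG) $\Gamma$ has a finite set $N$ of non-terminals, a start symbol $S$, and a finite set $P$ of productions
$$X_0\to f(X_1,\dots,X_d),\qquad X_0,\dots,X_d\in N .$$
The trees derived from $S$ are its *sentences*, and form the language $\mathcal D(\Gamma)$. All languages are taken to be non-empty. The grammar is *reduced* if every non-terminal and every production is used by some sentence. It is *reversible* if no two productions with the same symbol differ in exactly one of the places $X_0,\dots,X_d$. This sums up the conditions R1, R2 and R3 of Besombes and Marion. The *rank* of $\Gamma$ is
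$$r(\Gamma)=|P|-|N|+1 .$$

We require dependents to be non-terminals, as in every grammar that their algorithm outputs. Their definition also allows terminals there, but their learning theorem needs the restriction. Indeed, $S\to b(a)\mid c(X)$, $X\to a\mid d$ satisfies R1–R3, and from its three sentences the algorithm infers $b(d)$.

**Example 1.** The grammar inferred in their running example has seven productions and five non-terminals, hence rank 3. Heads are in italics.
$$S\to A\ \mathit{is}\ B,\quad A\to D\ \mathit{rabbit},\quad D\to \mathit{the},\quad B\to \mathit{fast}\mid V\ \mathit{fast},\quad V\to \mathit{very}\mid \mathit{very}\ V .$$

Every reversible grammar has two uniqueness properties.

**U1** A tree is derived from at most one non-terminal, and in only one way.

**U2** For each context $C$, there is at most one $X$ such that $S\Rightarrow^*C[X]$.

The first follows by induction on the tree. The second follows from the first by induction along the path from the root to the hole. In particular, if $S\Rightarrow^*C[X]$, $Y\Rightarrow^*t$ and $C[t]$ is a sentence, then $X=Y$.

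A *sample* $H$ is a finite non-empty set of trees. Marie's algorithm starts from the grammar $\mathrm{TG}(H)$. It has one production for each node of each tree of $H$, with $S$ at the roots and fresh non-terminals elsewhere. As long as two productions differ in exactly one place, she merges the two non-terminals found there. The result $\phi(H)$ is reduced and reversible, and we write $\langle H\rangle$ for its language.

A *morphism* of grammars is a map on non-terminals which preserves the start symbol and the productions.

**Lemma 2.** *(a) If $\Gamma$ is reversible and $H\subseteq\mathcal D(\Gamma)$, there is a morphism from $\phi(H)$ to $\Gamma$. So $\langle H\rangle$ is the least reversible language containing $H$.*

*(b) A morphism between two reduced reversible grammars of the same language is an isomorphism.*

*Proof.* (a) The derivations of $H$ give a morphism from $\mathrm{TG}(H)$ to $\Gamma$. As $\Gamma$ is reversible, it takes the same value on any two non-terminals that Marie merges, so it survives each merge.

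(b) Let $\pi:\Delta\to\Gamma$ be the morphism. By U1, the derivation of a sentence in $\Gamma$ is the image of its derivation in $\Delta$. So $\pi$ is onto, both on non-terminals and on productions. If $\pi(X)=\pi(Y)$, take $S\Rightarrow^*C[X]$ and $Y\Rightarrow^*t$ in $\Delta$. Then $C[t]$ is a sentence of $\Gamma$, hence of $\Delta$, and $X=Y$. ∎

A *lesson* for a reversible language $L$ is a sample $H$ such that $\langle H\rangle=L$. This notion is not tied to Marie's algorithm. Let $M$ be any map from samples to languages. A sample $H\subseteq L$ is *characteristic* for $M$ and $L$ if $M(H')=L$ for every sample $H'$ with $H\subseteq H'\subseteq L$. By Lemma 2, the characteristic samples of Marie's algorithm are the lessons.

**Lemma 3.** *If $M$ has a characteristic sample for every reversible language, then each of these samples is a lesson.*

*Proof.* Let $H$ be characteristic for $L$, and $H_1$ for $\langle H\rangle$. Since $H\cup H_1\subseteq\langle H\rangle\subseteq L$, the language $M(H\cup H_1)$ equals both $L$ and $\langle H\rangle$. ∎

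From now on, $\Gamma$ is reduced and reversible, $L=\mathcal D(\Gamma)$ and $r=r(\Gamma)$. For $t\in L$, let $v(t)\in\mathbb F_2^P$ count, modulo 2, the uses of each production in the derivation of $t$.

**Lemma 4.** *If $H\subseteq L$ and $t\in\langle H\rangle$, then $v(t)$ lies in the linear span of $v(H)$.*

*Proof.* Let $\lambda$ be a linear form vanishing on $v(H)$. Consider the grammar with non-terminals $N\times\mathbb F_2$ and start symbol $(S,0)$. For each production $p=(X_0\to f(X_1,\dots,X_d))$, it has all the productions
$$(X_0,x_0)\to f\big((X_1,x_1),\dots,(X_d,x_d)\big)\quad\text{with}\quad x_0=\lambda(p)+x_1+\dots+x_d .$$
It is reversible: the symbol and all places but one determine $p$, and then the missing bit. It generates $\{t\in L:\lambda(v(t))=0\}$. This language contains $H$, so it contains $\langle H\rangle$. ∎

## 3. The teaching algorithm

A *base* assigns to each non-terminal $X$ a tree $t_X$ derived from $X$, in such a way that every subtree of $t_X$ derived from $Y$ is $t_Y$. We write $p_X$ for the production at the root of $t_X$.

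A *part* of $\Gamma$ is the subgrammar formed by the productions that some non-empty set of sentences uses. It is reduced and reversible. A part $\Gamma'$ is *adapted* to the base if it derives $t_X$ for each of its non-terminals $X$. An *ear* of $\Gamma'$ is a sentence
$$C[f(t_{X_1},\dots,t_{X_d})],$$
where $S\Rightarrow^*C[X]$ in $\Gamma'$, and $p=(X\to f(X_1,\dots,X_d))$ belongs to $\Gamma$ but not to $\Gamma'$.

**Lemma 5.** *Let $\Gamma'$ be an adapted part, and $H'$ a lesson for $\mathcal D(\Gamma')$.*

*(a) Every sentence of $L\setminus\mathcal D(\Gamma')$ becomes an ear when some of its subtrees are replaced by the base trees of their non-terminals.*

*(b) Let $t$ be an ear, and let $\Gamma''$ be obtained by adding its productions to $\Gamma'$. Then $\Gamma''$ is adapted, $r(\Gamma'')=r(\Gamma')+1$, and $H'\cup\{t\}$ is a lesson for $\mathcal D(\Gamma'')$. The production $p$ is used exactly once in $t$.*

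*Proof.* Call *old* what belongs to $\Gamma'$, and *new* the rest.

(a) Take a node with a new production, as close to the root as possible. The productions above it are old, and so are the non-terminals occurring in them. Replace by base trees the dependents of this node and all the subtrees hanging off the path that leads to it. Since $\Gamma'$ is adapted, the resulting context is derived in $\Gamma'$.

(b) New non-terminals occur only inside the trees $t_{X_i}$, so $\Gamma''$ is adapted. These trees use only productions $p_Y$, and $p_Y$ is old when $Y$ is old. None of them is $p$, which is new and has an old left-hand side. So $p$ is used once. The productions added are $p$ and one production for each non-terminal added, so the rank grows by one.

Let $\Delta=\phi(H'\cup\{t\})$. By Lemma 2, $\Gamma'$ is isomorphic to $\phi(H')$, so there is a morphism $\iota:\Gamma'\to\Delta$. For each new $Y$ in $\Gamma''$, the tree $t_Y$ is a subtree of $t$. Let $\iota(Y)$ be the non-terminal that derives it in $\Delta$. Now $\iota(Y)$ derives $t_Y$ for every $Y$ in $\Gamma''$, so $\iota$ preserves the productions $p_Y$ by U1.

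In the derivation of $t$ in $\Delta$, the non-terminal at the hole of $C$ is $\iota(X)$, by U2. Its dependents are the $\iota(X_i)$, by U1. So $\iota$ preserves $p$ as well, and $\mathcal D(\Gamma'')\subseteq\mathcal D(\Delta)$. Lemma 2(a) gives the other inclusion. ∎

Jean proceeds as follows.

**Stage 0** Choose a base in which each $t_X$ is a shortest tree derived from $X$.

**Stage 1** Say $s_1=t_S$. Let $\Gamma_1$ be the part used by $s_1$.

**Stage i+1** If $\Gamma_i=\Gamma$, stop. Otherwise, say a shortest ear $s_{i+1}$ of $\Gamma_i$, and add its productions to $\Gamma_i$ to obtain $\Gamma_{i+1}$.

For a production or non-terminal $x$, let $w(x)$ be the size of a shortest sentence that uses $x$.

**Theorem 6.** *Let $\Gamma$ be a reduced reversible LDG of rank $r$. The algorithm produces a lesson $s_1,\dots,s_r$ for its language. For every $n\geq 0$, every lesson has at least as many sentences of size greater than $n$ as this one.*

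*In particular, the least number of sentences in a lesson is $r$, and the least total number of words is*
$$\sum_{p\in P}w(p)-\sum_{X\in N\setminus\{S\}}w(X).$$
*With shared subtrees, the lesson is computed in time polynomial in the size of $\Gamma$.*

*Proof.* The part $\Gamma_1$ has one production per non-terminal. So it has rank 1, it is adapted, and $\{s_1\}$ is a lesson for its language $\{s_1\}$. By Lemma 5(a), an ear exists as long as $\Gamma_i\ne\Gamma$. By Lemma 5(b), $r(\Gamma_i)=i$ and $\langle s_1,\dots,s_i\rangle=\mathcal D(\Gamma_i)$. Hence the algorithm stops with a lesson of $r$ sentences.

By Lemma 5(a) again, $s_{i+1}$ is a shortest sentence outside $\mathcal D(\Gamma_i)$. So the sizes are non-decreasing. Each $s_i$ uses, exactly once, a production that no earlier sentence uses; for $s_1$ it is $p_S$. So $v(s_1),\dots,v(s_r)$ are linearly independent.

Fix $n$, and let $i$ be the number of $s_j$ of size at most $n$. Every sentence of size at most $n$ lies in $\mathcal D(\Gamma_i)$, and there is none if $i=0$. By Lemma 4, the vectors of these sentences lie in a space of dimension $i$. By the same lemma, the vectors of any lesson span a space of dimension at least $r$. So any lesson has at least $r-i$ sentences of size greater than $n$.

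If $i\geq1$, the part $\Gamma_i$ consists exactly of the productions and non-terminals with $w\le n$. Therefore
$$r-i=\#\{p: w(p)>n\}-\#\{X\ne S: w(X)>n\},$$
and this also holds when $i=0$. Summing over $n\ge0$ gives the total number of words.

Finally, Knuth's algorithm (Knuth, 1977) finds for each $X$ a production that starts a shortest tree, and these productions define the base. A shortest context of $X$ in $\Gamma_i$ is given by a shortest path from $S$ to $X$. Here each production $X_0\to f(X_1,\dots,X_d)$ of $\Gamma_i$ contributes arcs from $X_0$ to $X_j$, of length $1+\sum_{l\ne j}|t_{X_l}|$. All sizes have polynomially many bits. An ear is represented by such a path, one production, and pointers into the base. ∎

By Lemma 3, these lower bounds hold for every learner that has characteristic samples for the whole class.

Now order trees by size, and trees of equal size by the dictionary order of their prefix notations.

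**Corollary 7.** *If Marie hears all the sentences of $L$ in this order, she makes exactly $r$ distinct conjectures, each isomorphic to a part of $\Gamma$. The sentences that change her conjecture form a lesson which is optimal in the sense of Theorem 6.*

*Proof.* Replacing a subtree by an earlier tree makes the whole tree earlier. So the first trees derived from the non-terminals form a base of shortest trees. By Lemma 5(a), the first sentence outside $\mathcal D(\Gamma_i)$ is an ear, and it is a shortest one. Sentences inside $\mathcal D(\Gamma_i)$ change nothing, by Lemma 2. So the changes follow a run of the algorithm. ∎

**Example 8.** In Example 1, the formula gives $32-17=15$ words. The lesson is *the rabbit is fast*, *the rabbit is very fast*, *the rabbit is very very fast*. Thus the sample chosen by Besombes and Marion is optimal.

**Example 9.** The way ties are broken matters. Let $L$ consist of the chains of $2n$ words over $\{a,b\}$, each word governing the next. Its rank is $2n+1$. Every non-empty set of palindromes in $L$ is a reversible language. To obtain its grammar, name each node of the lower half by its subtree, and each node of the upper half by its context. If the palindromes come first, Marie makes at least $2^n$ conjectures, although all sentences have the same size.

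## 4. Resuming a lesson

Suppose that Marie has already heard a sample $H\subseteq L$. Put $\Delta=\phi(H)$, and let $\pi:\Delta\to\Gamma$ be the morphism of Lemma 2. Its image is the part $\Gamma_H$ used by $H$. Marie may lack some productions, and she may also hold several copies of one non-terminal.

Let $Z$ be a set of pairs $(X,Y)$ with $\pi(X)=\pi(Y)$. We write $\Delta/Z$ for the grammar obtained by merging these pairs and then applying Marie's merges. We call $Z$ a *key* if this merges all non-terminals with the same image, so that $\Delta/Z$ is $\Gamma_H$. Let $\kappa$ be the least size of a key.

**Theorem 10.** *The least number of sentences that must be added to $H$ to obtain a lesson for $L$ is $r(\Gamma)-r(\Gamma_H)+\kappa$.*

*Proof.* Let $Z$ be a least key. For each $(X,Y)\in Z$, take $S\Rightarrow^*C[X]$ and $Y\Rightarrow^*t$ in $\Delta$, and add the sentence $C[t]\in\mathcal D(\Gamma_H)$. Call the new sample $H_1$. By U1 and U2, the morphism $\Delta\to\phi(H_1)$ identifies every pair of $Z$. So it factors through $\Delta/Z=\Gamma_H$, and $H_1$ is a lesson for $\mathcal D(\Gamma_H)$.

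Take a base of $\Gamma_H$. Extend it to $\Gamma$ one non-terminal at a time, each time using a production whose dependents already have base trees. Then $\Gamma_H$ is adapted, and by Lemma 5 the lesson is completed with $r(\Gamma)-r(\Gamma_H)$ ears.

Conversely, let $H\cup H_2$ be a lesson, with $|H_2|=j$. Form the union of $\Delta$ and $\mathrm{TG}(H_2)$, sharing only $S$. In this proof, equal productions are kept as separate items until they are explicitly merged. A *fold* takes two items with the same symbol that differ in at most one place. It merges the non-terminals at that place, if there is one, and merges the two items.

Fold as long as possible. The morphism to $\Gamma$ survives each fold, and the final grammar is reduced, reversible and generates $H\cup H_2$. By Lemma 2 it is $\Gamma$.

Call an item or non-terminal *inner* if it is the image of one of $\Delta$, and *outer* otherwise. Put
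$$\chi=\#\{\text{outer items}\}-\#\{\text{outer non-terminals}\}.$$
Initially $\chi=j$, and finally $\chi=r(\Gamma)-r(\Gamma_H)$. A fold of two inner items leaves $\chi$ unchanged. Any other fold removes one outer item and at most one outer non-terminal. So $\chi$ never increases.

Call a fold *special* if it involves an outer item and merges two distinct inner non-terminals. It lowers $\chi$ by one. So there are at most $j-r(\Gamma)+r(\Gamma_H)$ special folds. For each of them, put in $Z$ a pair of non-terminals of $\Delta$ representing the two that it merges.

We show, by induction on the folds, that non-terminals of $\Delta$ merged by the folds are also merged in $\Delta/Z$. For a special fold this holds by the choice of $Z$. Any other fold that merges two inner non-terminals involves two inner items. By induction, their images in $\Delta/Z$ agree in all places but one, hence in that place too. Therefore $Z$ is a key, and $\kappa\le j-r(\Gamma)+r(\Gamma_H)$. ∎

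**Theorem 11.** *Given a reduced reversible LDG $\Gamma$, a sample $H\subseteq\mathcal D(\Gamma)$ and an integer $j$, it is NP-complete to decide whether $H$ can be completed to a lesson with at most $j$ sentences.*

*Proof.* By Theorem 10 it suffices to guess a key, and a key can be checked in polynomial time.

For hardness, we reduce from vertex cover (Karp, 1972). Let $G$ be a graph without isolated vertices. For each vertex $x$, with neighbours $y_1,\dots,y_d$, and each $i\in\{0,1\}$, the grammar $\Delta$ has the productions
$$S\to b_x^i(X_x^i),\qquad X_x^i\to c_x^i,\qquad X_x^i\to a_x(X_{y_1}^i,X_{y_1}^i,\dots,X_{y_d}^i,X_{y_d}^i).$$
The words $a_x,b_x^i,c_x^i$ are all distinct. Let $\Gamma$ be obtained by merging $X_x^0$ with $X_x^1$ for every $x$. Both grammars are reduced and reversible.

Let $H$ be the lesson for $\mathcal D(\Delta)$ given by Theorem 6. It has polynomial size, since each production is used by a sentence of at most $2d+2$ words, where $d$ is now the maximal degree. We have $\phi(H)\cong\Delta$ and $\Gamma_H=\Gamma$, so the number of sentences still needed is $\kappa$.

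The candidate pairs are the $(X_x^0,X_x^1)$, which we identify with the vertices. A further merge can only come from the two productions with head $a_x$. Each neighbour occurs twice in them. So they differ in exactly one place if and only if all neighbours of $x$ have been merged and $x$ has not.

A vertex cover is therefore a key. If a set misses both ends of an edge, neither end can be merged before the other, so the set is not a key. Hence $\kappa$ is the least size of a vertex cover. ∎

## 5. Lessons and parsing failures

A lesson is *$k$-robust* if it remains a lesson when any $k$ or fewer of its trees are lost. A lesson is a set, so repetitions do not count: a parser that fails on a sentence would fail on it again. Let $m_k(L)$ be the least size of a $k$-robust lesson, or $\infty$ if there is none.

A *coordination* of $\Gamma$ is a context $K$ with two holes such that $S\Rightarrow^*K[S,S]$.

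**Theorem 12.** *Let $L$ be generated by a reduced reversible LDG of rank $r$ that has a coordination. For every $k\ge2$,*
$$m_k(L)=r+\Theta\big(k\log(2+r/k)\big),$$
*with absolute constants. The lower bound holds without a coordination.*

*Proof of the lower bound.* Let $H$ be a $k$-robust lesson with $m$ sentences. Theorem 6 gives $m\ge r+k$, which is enough if $r\le 2k$.

By Lemma 4 and the proof of Theorem 6, the span $V$ of $v(L)$ has dimension $r$. A non-zero linear form $\lambda$ on $V$ is non-zero on $v(t)$ for more than $k$ sentences $t$ of $H$. Otherwise we could delete them, and the remaining vectors would not span $V$.

So the words $(\lambda(v(t)))_{t\in H}$ form a binary linear code of length $m$, dimension $r$ and minimum distance greater than $k$. The balls of radius $h=\lfloor k/2\rfloor$ around them are disjoint, whence
$$2^{m-r}\ge\binom mh\ge (r/h)^h .$$
If $r\ge2k$, then $r/h\ge 2+r/k$. As $h\ge k/3$, we get $m-r\ge\frac k3\log_2(2+r/k)$. ∎

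*Proof of the upper bound.* Let $K$ be a coordination, and $s_1,\dots,s_r$ the lesson of Theorem 6. Call a reversible language $R$ *closed* if $s_1\in R$ and

$(*)$ whenever two of the trees $x$, $y$, $K[x,y]$ are in $R$, so is the third.

*Teaching the coordination.* If $R$ contains some $u$ together with $K[u,u]$, then $(*)$ holds. Indeed, U1 gives $S\Rightarrow^*K[S,S]$ in a reversible grammar of $R$. This derives $K[x,y]$ when $x,y\in R$, and U2 gives the two other cases.

Since $L$ is infinite, we can choose $k+1$ pairwise disjoint sets
$$\{u_i,\ K[u_i,u_i],\ K[u_i,s_1]\},\qquad u_i\in L .$$
After $k$ losses, one of them is intact. Any reversible language containing it is closed.

*Checks.* A *check* on a set $\{x_1,\dots,x_l\}$ of sentences is a sentence
$$K[\dots K[K[z,x_1],x_2]\dots,x_l],$$
where $z$ is built from copies of $s_1$ by means of $K$. By taking $z$ large, we can make each check different from all sentences chosen before.

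Suppose that a closed $R$ contains this check and all the $x_j$ except possibly $x_i$. Apply $(*)$ upwards from $z$ and downwards from the check. This gives a tree $y$ with $y\in R$ and $K[y,x_i]\in R$. Hence $x_i\in R$.

*Choosing the sets.* Let $n,q\ge1$ and $M=\lceil 64q(2+\ln(1+n/q))\rceil$. We claim that an $n$-element set has a list of $M$ subsets with the following property. Every subset $E$ with $q/2<|E|\le q$ meets more than $q$ members of the list in exactly one element.

Draw the members independently, each containing each element independently with probability $1/(2q)$. Put $\xi=|E|/(2q)\in(\frac14,\frac12]$. A member meets $E$ in exactly one element with probability at least $\xi(1-\xi)>\frac18$. By Chernoff's bound, the probability that at most $M/16$ members do so is at most $e^{-M/64}$, and $M/16>q$. There are at most $\binom{n+q}{q}\le(e(1+n/q))^q$ sets $E$. So the total probability of failure is at most $e^{-q}<1$, which proves the claim.

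*The lesson.* Put $H_{-1}=\{s_1,\dots,s_r\}$, and let $2^J$ be the least power of two that is at least $k$. For $j=0,\dots,J$, apply the claim to $H_{j-1}$ with $q=2^j$. Obtain $H_j$ by adding to $H_{j-1}$ a fresh check for each member of the list. The lesson consists of $H_J$ and the $k+1$ sets above.

Let $R$ be the language inferred after at most $k$ losses. It is closed, and it misses at most $2^J$ sentences of $H_J$. Suppose that it misses at most $q=2^j$ sentences of $H_j$, and put $E=H_{j-1}\setminus R$. If $|E|>q/2$, then more than $q$ checks of $H_j$ are on sets with exactly one element in $E$. One of these checks is in $R$. That element is then in $R$, a contradiction. So $|E|\le q/2$. Descending to $j=0$ gives $H_{-1}\subseteq R$, and $R=L$.

*Counting.* Put $c=10^4$, $q=2^j$ and $y=\ln(e+r/q)\geq 1$. We show by induction that $|H_j|-r\le cqy$. For $n=|H_{j-1}|$, the induction hypothesis (or $n=r$, if $j=0$) gives
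$$n-r\le c\,\tfrac q2\,(y+\ln 2)\le0.85\,cqy .$$
Since $y\le e+r/q$, it follows that $1+n/q\le(c+1)(e+r/q)$. Therefore
$$M\le\big(1+64(3+\ln(c+1))\big)qy\le0.15\,cqy,$$
as required. As $k\le2^J<2k$, the lesson has at most $r+2ck\ln(e+r/k)+3(k+1)$ sentences. ∎

Robust lessons also protect against a parser that returns wrong trees, provided that Marie knows a bound on their number.

**Corollary 13.** *Let $H$ be a $2k$-robust lesson for $L$. Let $H'$ be a sample containing all but at most $k$ sentences of $H$, and at most $k$ trees outside $L$. Then $L$ is the least of the languages $\langle H'\setminus B\rangle$ with $|B|\le k$.*

*Proof.* Each $H'\setminus B$ contains all but at most $2k$ sentences of $H$, so its language contains $L$. For $B=H'\setminus L$, its language is also contained in $L$. ∎

**Example 14.** The upper bound of Theorem 12 can fail without a coordination. The grammar $S\to a(S)\mid c_1\mid\dots\mid c_{r-1}$ is reversible and has rank $r$. Each sentence contains exactly one $c_i$, and each $c_i$ must survive $k$ losses. So $m_k(L)\ge(k+1)(r-1)$.

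## 6. Related works

- Angluin (1982) and Sakakibara (1992) obtain characteristic samples for reversible languages by taking examples for the states and transitions of the target. These give upper bounds. De la Higuera (1997) studies when characteristic samples of polynomial size exist. Our proofs only use that trees are terms, so Theorem 6 also settles the minimum for those two classes. For a trim zero-reversible automaton with $n$ states and $m$ transitions, it is $m-n+2$ words. For Sakakibara's reduced reversible grammars, it is $|P|-|N|+1$ skeletons, the pattern of terminals in a right-hand side serving as the symbol.

- The closest exact result that we know is due to Kuriyama (2026). He determines the minimum characteristic samples of a distributional learner on a particular family of languages, and describes them by spanning trees of complete bipartite graphs. Theorem 6 covers every language of the reversible class, applies to every learner as in Lemma 3, and minimizes lengths as well as number.

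- On chains, Marie's merges are the foldings of Stallings (1983), and $r$ is a form of the classical rank formula for subgroups of free groups. The minimality of lengths recalls Nielsen bases (Lyndon and Schupp, 1977) and greedy bases of matroids. Ears are borrowed from the decomposition of strongly connected graphs. Counting additional generators by identifications of vertices is an idea found, for free groups, in Puder (2014) and in Delgado and Silva (2020). Theorem 10 carries it over to branching trees and positive examples. We know of no earlier counterpart of Theorem 11.

- The coding tools of Section 5 are classical: the sphere-packing bound (Hamming, 1950), random sets that isolate one element (Komlós and Greenberg, 1985), and cascades of checks decoded one erasure at a time (Luby *et al.*, 2001). Their use here rests on two facts about grammars. Every robust lesson yields a code, and a coordination lets sentences act as checks.

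- Elman (1993) argued from experiments with neural networks that a learner benefits from starting small. Corollary 7 gives an exact statement of this kind for reversible grammars, and Example 9 shows that an order by size alone is not enough.
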